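# The Price of a Fixed Metric in the State-Cost Space: Sharp Rates for AO-RRT on a Point Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** AO-RRT is an asymptotically optimal kinodynamic planner that selects vertices by nearest-neighbor queries in the state-cost space. Kleinbort et al. asked whether it can be accelerated by changing the weight of the cost coordinate on the fly, or by sampling states and durations differently. We study these questions for minimum-time planning in $\mathbb R^d$. Consider a driftless Lipschitz system with a convex control set, fully actuated at the start, among arbitrary obstacles. We prove that weights confined to a fixed positive range require $\Omega((\varepsilon\log\frac1\varepsilon)^{-(d+2)})$ expected iterations to come within $\varepsilon$ of the optimum. For a bounded-speed point robot with a clear straight route to a distant ball-shaped goal, the exact order is $\varepsilon^{-(d+2)}$. On the same problem, redrawing the weight in every iteration from one fixed distribution reduces this to $\varepsilon^{-\max(d,5/2)-o(1)}$. Randomizing the scale of the durations as well gives $\varepsilon^{-d-o(1)}$. In free space, for almost every such goal, these exponents are optimal among all planners that sample controls uniformly and grow their tree independently of the goal. The first is optimal for uniform durations and the second for arbitrary durations.

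## I. Introduction

*Optimal kinodynamic planning* asks for a cheapest collision-free motion of a robot that obeys differential constraints

$$\dot x=f(x,u),\qquad x\in\mathcal X\subset\mathbb R^d,\quad u\in\mathcal U\subset\mathbb R^D,$$

where $d\ge2$. A trajectory is *valid* if it satisfies these constraints, stays in the free space $\mathcal F$, and leads from $x_{\rm init}$ to a goal region $\mathcal X_{\rm goal}$. In this work the cost of a trajectory is its duration.

Karaman and Frazzoli [1] showed that sampling-based planners can be *asymptotically optimal* (AO), and convergence rates are known for some of them [2]. These planners connect pairs of states exactly, which requires a boundary-value solver. The kinodynamic RRT [3] instead propagates random controls forward. Optimality guarantees for forward propagation were established by Papadopoulos et al. [4] and by Li et al. [5], who introduced SST. Recently, Deshpande and How [6] obtained finite-sample guarantees for a deterministic forward search on differentially flat systems.

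Hauser and Zhou [7] proposed running a feasible planner in the *state-cost space*, whose extra coordinate records the cost-to-come. With RRT as the feasible planner this yields AO-RRT. Kleinbort et al. [8], building on [9], analyzed its single-tree version for Lipschitz systems. Their theorem bounds the probability of missing a $(1+\varepsilon)$-approximation of a robust trajectory after $k$ iterations by $a\exp(-bk)$. Zhong et al. [10] refined the proof and extended it to terminal costs.

These analyses cover a reference trajectory by balls of radius about $\varepsilon$. For a point robot this gives $b$ of order $\varepsilon^{2d+2}$, and leaves the true order open. It also treats the weights $w_x,w_c$ of the state and the cost in the metric as a rescaling, which affects only constants. Yet the experiments in [8] are sensitive to the weights. That paper closes by asking for an automatic way to choose them, possibly on the fly, and by asking whether other ways of sampling states or durations converge faster.

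### A. Contribution

We show that the handling of the weights affects the exponent of $\varepsilon$.

First, we identify a bottleneck. The short edges leaving the root surround it, so the root is rarely selected, and yet every near-optimal solution needs an accurate first edge. For driftless systems, this gives a lower bound for arbitrary obstacles and for every adaptive rule that keeps $w_c/w_x$ between two positive constants (Theorem 1).

Second, we analyze a point robot whose direct routes to the goal are unobstructed, with velocities in a ball or in a box. For the ball, the best constant $b$ under bounded weights is $\Theta(\varepsilon^{d+2})$ (Theorem 2). A parameter-free random choice of weights is polynomially faster on both problems (Theorem 3). The table lists the exponents of $1/\varepsilon$ in the expected number of iterations.

| Velocity set | Bounded weights | Random weights | Random weights and multiscale durations |
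|---|---|---|---|
| Ball | $d+2$ | $\le\max(d,5/2)$ | $\le d$ |
| Box | $\ge d+2$ | $\le(d+3)/2$ | $\le(d+1)/2$ |

For example, changing only the weights lowers the exponent from $4$ to $5/2$ in the plane, and from at least $9$ to at most $5$ for seven coordinates with separate speed limits.

Third, we show that the last two entries for the ball are optimal, in free space and for almost every goal (Theorem 4). This covers every metric, state distribution and hybrid scheme that samples controls uniformly and ignores the goal while growing the tree.

Two ideas are borrowed. Karaman and Frazzoli [11] proved that geometric RRT is suboptimal by counting extensions of the root, and our first lower bound is a quantitative argument of this kind. Our analysis of random weights uses the hierarchical paths of long-range percolation, as in Biskup [12] and Chatterjee and Dey [13].

Section II describes the algorithms, and Section III states and proves the theorems. Section IV considers practical aspects, and Section V lists open questions.

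## II. AO-RRT with varying weights

We assume that $\mathcal X$ is compact, that $\mathcal F\subset\mathcal X$ is open in $\mathbb R^d$, and that $x_{\rm init}=0\in\mathcal F$. A vertex is a pair $v=(x,c)$, where $c=c(v)$ is the duration of the tree path to $x$. Only the ratio $w=w_c/w_x$ matters, so we use the norm

$$\|(x,c)\|_w^2=\|x\|^2+wc^2 .$$

> **Algorithm 1: AO-RRT with a weight rule**
>
> Start with the root $(0,0)$ and repeat:
> 1. Choose a weight $w>0$.
> 2. Sample $y_{\rm rand}$ uniformly from $\mathcal X\times[0,c_{\max}]$.
> 3. Select the vertex $v$ nearest to $y_{\rm rand}$ in $\|\cdot\|_w$.
> 4. Independently sample $t\in[0,T_{\rm prop}]$ and $u\in\mathcal U$, both uniformly.
> 5. Apply $u$ from $v$ for time $t$. If the motion stays in $\mathcal F$, add its endpoint, with cost $c(v)+t$, as a child of $v$.

A constant $w$ gives the algorithm of [8].

**Definition 1.** A weight rule is *bounded* if it always chooses $w\in[w_-,w_+]$, for constants $0<w_-\le w_+<\infty$. The choice may be random, and may depend on the problem and on the entire history.

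**Definition 2.** Let $I$ be a random integer with $\Pr[I=i]=\frac1{(i+1)(i+2)}$ for $i\ge0$. AO-RRT with *random weights* sets $w=2^I$, with a fresh $I$ in every iteration. With *multiscale durations*, line 4 also draws an independent copy $I'$ and samples $t$ uniformly from $[0,2^{-I'}T_{\rm prop}]$.

Spreading effort over dyadic scales is a standard way to avoid a parameter, as in universal restart strategies [14]. Durations are uniform unless stated otherwise.

**Definition 3.** An *oblivious planner* chooses, in each iteration, a vertex and a duration in $[0,T_{\rm prop}]$. It then propagates a fresh uniform control, and it may discard vertices. Its decisions may depend on the system, the obstacles, the history and private randomness, but not on the goal. It has *uniform durations* if each duration is a fresh uniform sample, drawn after the vertex is chosen.

Both algorithms of Definition 2 are oblivious. So are the algorithm of [8] and SST, when run without goal bias or pruning by solution cost.

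## III. Theoretical properties

Let $c^*$ be the infimum of the costs of valid trajectories with piecewise-constant controls. A vertex is *successful* if its state is in $\mathcal X_{\rm goal}$ and its cost is at most $c^*+\varepsilon$. Let $N_\varepsilon$ be the first iteration that creates a successful vertex. Our bounds on $\Pr[N_\varepsilon>k]$ give bounds on $\mathbb E N_\varepsilon$ by summation over $k$.

All statements are for sufficiently small $\varepsilon>0$ and all $k\ge0$. The letter $C$ denotes positive constants that may depend on the problem and on $T_{\rm prop}$, $c_{\max}$ and $w_\pm$. They never depend on $\varepsilon$, $k$, the current weight or the current tree. We write $X\gtrsim Y$ for $X\ge Y/C$.

**Assumption 1 (Driftless system).** The dynamics are $\dot x=G(x)u$, with $G$ Lipschitz. The set $\mathcal U$ is compact and convex, with $0$ in its interior. Moreover, $0<c^*<\infty$.

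**Theorem 1.** *Under Assumption 1, let $s$ be the rank of $G(x_{\rm init})$. For every bounded weight rule, AO-RRT satisfies*

$$\Pr[N_\varepsilon>k]\ge\tfrac12\exp\!\big(-Ck\,(\varepsilon\log\tfrac1\varepsilon)^{s+2}\big).$$

The other theorems concern the point robot $\dot x=u$, for which $s=d$. We choose units so that $T_{\rm prop}=1$.

**Definition 4.** Let $L>1$, and let $e$ be a unit vector.

- In the *ball problem*, $\mathcal U$ is the closed unit ball. The goal is the open ball of radius $\rho\in(0,1]$ centered at $(L+\rho)e$.
- In the *box problem*, $\mathcal U=[-1,1]^d$ and $e$ is a coordinate vector. The goal is $\{x\in\mathcal X:e\cdot x>L\}$.

In both problems, $\mathcal X\supset(L+3)\,\mathcal U$ and $c_{\max}\ge L+2$. The obstacles are arbitrary, except that $\mathcal F$ contains the set of direct routes

$$Z=\{cu:\ 0\le c\le L,\ u\in\mathcal U,\ e\cdot u=1\}.$$

For the ball problem, $Z$ is the segment from $0$ to $Le$.

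**Theorem 2.** *On the ball problem, for every bounded weight rule, AO-RRT satisfies*

$$\tfrac12\exp(-Ck\varepsilon^{d+2})\le\Pr[N_\varepsilon>k]\le2\exp(-k\varepsilon^{d+2}/C).$$

**Theorem 3.** *Let $\alpha=(d+1)/2$ for the ball problem and $\alpha=1$ for the box problem. Let $\nu=0$ for uniform durations and $\nu=1$ for multiscale durations. On either problem, AO-RRT with random weights satisfies*

$$\Pr[N_\varepsilon>k]\le2\exp\!\Big(-k\,\varepsilon^{\gamma}\,2^{-C\sqrt{\log(1/\varepsilon)}}\Big),\qquad \gamma=\frac{d-1}2+\max(\alpha,\,2-\nu).$$

**Theorem 4.** *Fix $L_0>1$, $\rho$, and an environment in which every unit vector $e$ and every $L\in[L_0,L_0+1]$ define a ball problem. Choose $e$ and $L$ independently and uniformly. Every oblivious planner satisfies*

$$\Pr[N_\varepsilon\le k]\le Ck\varepsilon^{\gamma}$$

*with $\gamma=d$, and with $\gamma=\max(d,5/2)$ if it has uniform durations. Consequently, for almost every $(e,L)$, almost surely*

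$$\liminf_{\varepsilon\to0}\frac{\log N_\varepsilon}{\log(1/\varepsilon)}\ge\gamma .$$

For integers $d\ge2$ we have $\max(d,\frac{d+3}2)=\max(d,\frac52)$. Thus the exponents in Theorems 3 and 4 agree on the ball problem.

### A. Proof of Theorem 1

We first show that the root is likely to be surrounded before it acquires any prescribed rare edge. We then show that the first edge of a successful path is rare.

**Lemma 1.** *Consider a bounded weight rule under Assumption 1. Let $Q$ be a set of pairs $(u,t)$ of probability at most $q$, where $q>0$ is sufficiently small. With probability at least $\frac12\exp(-Ckq^{s+2})$, none of the first $k$ iterations propagates from the root with a pair in $Q$.*

*Proof.* Let $V$ be the image of $G(0)$, and write $\xi_V$ for the orthogonal projection of $\xi$ onto $V$. We have $s\ge1$, since otherwise the robot could not move.

Choose an orthonormal basis $b_1,\dots,b_s$ of $V$. For a small constant $\kappa>0$, each of the $2s$ vectors $\pm2\kappa\sqrt s\,b_j$ equals $G(0)u$ for some interior point $u$ of $\mathcal U$. Let $\mathcal U_1,\dots,\mathcal U_{2s}$ be the sets of controls for which $G(0)u$ is within $\kappa$ of the respective vector. These sets have positive measure. Some coordinate of $\xi_V$ has absolute value at least $\|\xi_V\|/\sqrt s$. Hence for every $\xi$ there is an $i$ with

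$$\xi\cdot G(0)u\ge\kappa\|\xi_V\|\qquad\text{for all }u\in\mathcal U_i. \tag{1}$$

Fix $0<\tau_0<\min(T_{\rm prop},c^*)$ so that every propagation from the root of duration $t\le\tau_0$ is collision free. Since $G$ is Lipschitz, its endpoint $(x,t)$ satisfies

$$\|x\|\le Ct,\qquad \|x-tG(0)u\|\le Ct^2. \tag{2}$$

For $\tau\le\tau_0$, call the root *$\tau$-enclosed* if, for each $i$, it has a child with control in $\mathcal U_i$ and duration in $(0,\tau]$.

Suppose that a $\tau$-enclosed root is nearest to the sample $(\xi,\zeta)$. Comparing it with a child $(x,t)$ gives

$$2\,\xi\cdot x+2w\zeta t\le\|x\|^2+wt^2 .$$

Take the enclosing child whose index $i$ is supplied by (1). By (2) and the boundedness of $\mathcal X$ and $w$, we get $\kappa\|\xi_V\|+w_-\zeta\le C\tau$. Since $\zeta\ge0$, this confines $s+1$ coordinates of the sample to intervals of length $C\tau$. A $\tau$-enclosed root is therefore selected with probability at most $C\tau^{s+1}$.

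For each $i$, a selection of the root produces an enclosing child of type $i$ with probability $\gtrsim\tau$. So the expected number of root selections, up to and including the one that completes the enclosure, is at most $C_1/\tau$ for a constant $C_1$. The pair $(u,t)$ is drawn independently of the selection and of the past. Thus the expected number of these selections with $(u,t)\in Q$ is at most $C_1q/\tau$.

Set $\tau=2C_1q$. With probability at least $1/2$, no pair in $Q$ is used at the root until it has been enclosed. Each later iteration uses such a pair at the root with conditional probability at most $Cq\tau^{s+1}\le Cq^{s+2}$. The required probability is therefore at least $\frac12(1-Cq^{s+2})^k$, which gives the claim for small $q$. ∎

To prove Theorem 1, let $|u|_{\mathcal U}=\min\{\lambda\ge0:u\in\lambda\,\mathcal U\}$. An edge $(u,t)$ with $u\ne0$ traces the same curve as the admissible edge $(u/|u|_{\mathcal U},\,t|u|_{\mathcal U})$. An edge with $u=0$ can be omitted. This replacement preserves validity and saves $t(1-|u|_{\mathcal U})$ time. Since $c^*>0$, a successful path has a first edge, and that edge must belong to

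$$Q=\{(u,t):t(1-|u|_{\mathcal U})\le\varepsilon\}.$$

For $\theta\le1$ we have $\Pr[1-|u|_{\mathcal U}\le\theta]=1-(1-\theta)^D\le D\theta$. Hence

$$\Pr[Q]\le\frac1{T_{\rm prop}}\int_0^{T_{\rm prop}}\min(1,D\varepsilon/t)\,dt\le C\varepsilon\log\tfrac1\varepsilon .$$

Lemma 1 completes the proof. ∎

### B. Properties of the point robot

We now work with the problems of Definition 4. The *slack* of a point $(x,c)$ is

$$\sigma(x,c)=c-e\cdot x .$$

An edge $(u,t)$ increases the slack by $t(1-e\cdot u)\in[0,2t]$. Every point $(x,c)$ along a propagation from the tree therefore has $0\le\sigma\le2c$. By convexity it also has $x\in c\,\mathcal U$.

**Lemma 2.** *In both problems $c^*=L$, and the following hold.*

*(a) For $0<\theta\le1$, we have $\theta^\alpha/C\le\Pr[1-e\cdot u\le\theta]\le C\theta^\alpha$. In the ball problem with uniform $t$, we have $\Pr[t(1-e\cdot u)\le\varepsilon]\le C\varepsilon$.*

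*(b) A propagation that ends with cost at most $L+\varepsilon$ and slack at most $\varepsilon$ is collision free.*

*(c) Every successful vertex has slack at most $\varepsilon$. Conversely, there is a constant $K$ such that, for $S>0$, a vertex with slack at most $S$ and cost in $[L+KS,L+\varepsilon]$ is successful.*

*Proof.* Goal states have $e\cdot x>L$, so $c^*\ge L$. The control $e$ reaches the goal just after time $L$ and stays in the open set $\mathcal F\supset Z$. This gives $c^*=L$ and the first part of (c).

For the box, the first probability in (a) is $\theta/2$. For the ball, it is a constant multiple of $\int_0^\theta(2h-h^2)^{(d-1)/2}dh$. The second probability is at most $\varepsilon+C\int_\varepsilon^1(\varepsilon/t)^\alpha dt\le C\varepsilon$, because $\alpha>1$ for the ball.

For (b), consider the states $x$ such that $x\in c\,\mathcal U$ and $\sigma(x,c)\le\varepsilon$ for some $c\in[0,L+\varepsilon]$. They form compact sets that decrease to $Z$ as $\varepsilon\to0$. These sets therefore lie in $\mathcal F$ for small $\varepsilon$. Cost and slack are nondecreasing along an edge, so (b) follows.

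For the converse in (c), $K=2$ works for the box. For the ball, write $c=L+\delta$ with $KS\le\delta\le\varepsilon\le\rho$. Since $\|x\|\le c$,

$$\|x-(L+\rho)e\|^2\le(\rho-\delta)^2+2(L+\rho)S\le\rho^2-\rho\delta+2(L+\rho)S .$$

This is less than $\rho^2$ when $K=3(L+\rho)/\rho$. ∎

For the rest of the paper we set

$$S=\varepsilon/(K+11).$$

The next lemma replaces the covering balls of [8]. A vertex of small slack lies near the boundary of the reachable set. It therefore attracts a long column of samples from the unreachable side, unless a comparably good vertex takes them.

**Lemma 3.** *Fix the current tree and weight $w$, and let $0<\eta\le\min(S,w)$. Let $v'$ denote the selected vertex.*

*(a) With probability $\gtrsim\eta\min(1,w\eta)^d$, we have $c(v')\le\eta/4$ and $\sigma(v')\le\eta/2$.*

*(b) Let $0<r\le1$, and suppose that a vertex $v$ has $\sigma(v)\le S$ and $r/w\le c(v)\le L+1$. With probability $\gtrsim r(r\eta)^{d/2}w^{-1/2}$, we have*

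$$\sigma(v')\le\sigma(v)+\eta/2\qquad\text{and}\qquad|c(v')-c(v)|\le3\sqrt{rS/w}.$$

*Proof.* (a) Write $y_{\rm rand}=(\xi,\zeta)$ and $v'=(x',c')$. Comparison with the root gives $wc'^2\le2\xi\cdot x'+2w\zeta c'$. As $\|x'\|\le\sqrt d\,c'$, we obtain

$$c'\le2\sqrt d\,\|\xi\|/w+2\zeta .$$

So it suffices that $\zeta\le\eta/16$ and $\|\xi\|\le\min(1,w\eta)/(16\sqrt d)$.

(b) Put $\bar e=(e,-1/w)$. In the inner product of $\|\cdot\|_w$ we have $\langle\bar e,y\rangle_w=-\sigma(y)$. Consider the samples $v+\lambda\bar e+z$, where $z=(z_x,z_c)$ and

$$\tfrac r2\le\lambda\le r,\qquad z_x\perp e,\qquad\|z_x\|\le\tfrac12\sqrt{r\eta},\qquad0\le z_c\le\tfrac12\sqrt{r\eta/w}.$$

Their states lie in $(L+3)\,\mathcal U$ and their costs lie in $[0,L+2]$, so they belong to the sampling domain. They form a sheared cylinder of volume $\gtrsim r(r\eta)^{d/2}w^{-1/2}$. Also, $\|z\|_w^2\le r\eta/2\le\lambda\eta$.

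Let $\Delta=v'-v$. Since $v'$ is at least as close to the sample as $v$, we have $\|\Delta-\lambda\bar e-z\|_w\le\|\lambda\bar e+z\|_w$. Expanding the squares gives

$$\|\Delta-z\|_w^2+2\lambda\big(\sigma(v')-\sigma(v)\big)\le\|z\|_w^2\le\lambda\eta .$$

The bound on $\sigma(v')$ follows. Using $\sigma(v')\ge0$, we also get $\|\Delta-z\|_w^2\le3rS$. Hence $\sqrt w\,|c(v')-c(v)|\le\|\Delta\|_w\le3\sqrt{rS}$. ∎

Both upper bounds use the following observation. Suppose that, after every possible history, the tree contains a successful vertex within $k_0$ further iterations with probability at least $1/2$. Then

$$\Pr[N_\varepsilon>k]\le2^{-\lfloor k/k_0\rfloor}\le2\exp\big(-k/(2k_0)\big). \tag{3}$$

### C. Proof of Theorem 2

The first edge of a successful path satisfies $t(1-e\cdot u)\le\varepsilon$, by Lemma 2(c). The lower bound now follows from Lemma 1 and Lemma 2(a), with $q=C\varepsilon$.

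For the upper bound, we leave the root in steps of doubling length. Successive steps become geometrically more likely, even though they are allowed less and less slack.

Choose $J$ so that $a_0=2^{-J}/4$ lies in $(S/16,S/8]$, and put $a_j=2^ja_0$ for $j\le J$. Continue from $a_J=1/4$ to $a_m=L$ in equal steps of length between $1/8$ and $1/4$. The gaps $g_j=a_{j+1}-a_j$ satisfy

$$S/16<g_j\le\min(a_j,\tfrac14),\qquad g_j\le g_{j+1}\le2g_j,\qquad g_j\gtrsim2^jS .$$

The last inequality uses $m-J\le8L$. Let $\eta_j=\kappa S\,2^{-j/(2d+1)}$, with a constant $\kappa\le1/4$ chosen so that $\sum_{j\ge0}\eta_j\le S/2$.

The *window* of stage $j<m$ is $[a_j,a_j+g_j/4]$. The window of stage $m$ is $[L+KS,L+(K+1)S]$. Stage $j$ is *complete* once the tree has a vertex with cost in this window and slack at most $S/2+\sum_{i<j}\eta_i$. By Lemma 2, all edges used below are collision free, and completing stage $m$ yields a successful vertex.

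*Stage 0.* Apply Lemma 3(a) with $\eta=a_0$. A vertex of cost at most $a_0/4$ is selected with probability $\gtrsim S^{d+1}$. The new cost falls in the window with conditional probability $a_0/4$. For any control, the new slack is then at most $5a_0/2\le S/2$. So each iteration completes stage 0 with probability $\gtrsim S^{d+2}$.

*From stage $j$ to stage $j+1$.* Apply Lemma 3(b) to a vertex witnessing stage $j$, with $\eta=\eta_j$ and $r=\kappa'g_j$. For a small constant $\kappa'$ depending on $w_-$, we have $r\le1$, $r/w\le a_j$ and $3\sqrt{rS/w}\le g_j/4$. With probability $\gtrsim g_j(g_j\eta_j)^{d/2}$, the selected vertex has cost in $[a_j-g_j/4,\,a_j+g_j/2]$, and its slack exceeds that of the witness by at most $\eta_j/2$.

The durations that lead into the next window form a subinterval of $[0,2g_j]$. Its length is at least $g_j/4$ if $j+1<m$, and is $S$ if $j+1=m$. A control with $1-e\cdot u\le\eta_j/(4g_j)$ adds at most $\eta_j/2$ to the slack. For $j+1<m$, each iteration therefore completes stage $j+1$ with probability

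$$\gtrsim g_j(g_j\eta_j)^{d/2}\cdot g_j\cdot(\eta_j/g_j)^{(d+1)/2}=g_j^{3/2}\eta_j^{d+1/2}\gtrsim2^jS^{d+2}.$$

The last stage loses a further factor of order $S$. Since $2^{m-1}S\ge1$, its probability is still $\gtrsim S^{d+2}$.

The expected waiting times sum to at most $CS^{-(d+2)}$, after any history. Markov's inequality and (3) complete the proof. ∎

### D. Proof of Theorem 3

We begin with the idea. A weight $w\approx1/S$ makes the neighborhood of the root easy to select. It also pins down the cost of the selected vertex to within $O(S)$. The direct route thus splits into about $1/S$ sites, which are selected by disjoint sets of samples. A long jump between two prescribed sites is unlikely. Once a whole block of sites is occupied, however, any jump from this block to a distant block will do. We occupy the blocks recursively.

Define

$$J=\big\lceil\sqrt{\log_2(1/S)}\,\big\rceil,\qquad B=2^J,\qquad n=\Big\lceil\frac{L+KS}{10S}\Big\rceil,\qquad n_0=\Big\lfloor\frac1{20S}\Big\rfloor,$$

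$$m=\lceil n/n_0\rceil,\qquad H=2mB,\qquad\eta=S/H .$$

Note that $m\le C$. Constants, and fixed powers of $H$ and of $\log(1/S)$, are all at most $B^C$.

For $0\le i\le n$, *site* $i$ has the cost windows

$$W_i=[10iS,(10i+1)S],\qquad W_i^+=[(10i-3)S,(10i+4)S].$$

The windows $W_i^+$ are pairwise disjoint. Site $i$ is *$h$-occupied* if some vertex has cost in $W_i$ and slack at most $h\eta$. The root makes site $0$ $0$-occupied. Since $W_n\subset[L+KS,L+\varepsilon]$, Lemma 2(c) shows that it suffices to make site $n$ $H$-occupied.

**Lemma 4.** *There is $\mu=S^{(d+3)/2-\nu}B^{-C}$ with the following property. Suppose that site $i$ is $h$-occupied, where $h\le H-1$, and let $i<j\le\min(n,i+n_0)$. With probability at least*

$$\mu\,(j-i)^{-(\alpha+\nu)},$$

*the next iteration selects a vertex with cost in $W_i^+$ and adds a child with cost in $W_j$ and slack at most $(h+1)\eta$. These events are disjoint for distinct pairs $(i,j)$.*

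*Proof.* The weight lies in $[1/S,2/S)$ with probability at least $(J^2+2)^{-2}$. Condition on this event.

If $i\ge1$, apply Lemma 3(b) with $r=1$ to the occupying vertex, whose cost is at least $10S\ge1/w$. The probability in that lemma is $\gtrsim\eta^{d/2}S^{1/2}$. If $i=0$, apply Lemma 3(a), whose probability is $\gtrsim\eta H^{-d}$. In both cases, with probability at least $S^{(d+1)/2}B^{-C}$, the selected vertex has cost in $W_i^+$ and slack at most $(h+\frac12)\eta$.

Put $g=j-i$. The durations that lead from this vertex into $W_j$ form an interval of length $S$ inside $[S,14gS]\subset[S,1]$. A uniform duration falls there with probability $S$. A multiscale duration has density at least

$$\frac1{2t\,(2+\log_2(1/t))^2}$$

at $t\in(0,1]$, from the term $I'=\lfloor\log_2(1/t)\rfloor$ alone. In either case the interval has probability at least $S^{1-\nu}g^{-\nu}B^{-C}$.

Finally, a control with $1-e\cdot u\le1/(28Hg)$ adds at most $\eta/2$ to the slack. By Lemma 2(a), such a control has probability at least $g^{-\alpha}B^{-C}$. The edge is collision free by Lemma 2(b). Multiplying the bounds gives the stated probability. The events are disjoint because the windows are. ∎

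Now put

$$p=\mu B^{-2}S^{\max(\alpha+\nu-2,\,0)},\qquad M=\big\lceil p^{-1}\ln(2mS^{-J})\big\rceil,$$

and, for $0\le\ell\le J$,

$$h_\ell=2^{\ell+1}-1,\qquad\delta_\ell=S^{-\ell}\exp(-pM).$$

Then $p=S^\gamma B^{-C}$, with $\gamma$ as in Theorem 3, and $\delta_J\le1/(2m)$. The next lemma adapts the construction of [12], [13]. We must count jumps as well as iterations, since each jump uses up slack.

**Lemma 5.** *Let $0\le\ell\le J$ and $0\le a\le b\le n$, with $b-a\le\min(B^\ell,n_0)$ and $h+h_\ell\le H$. Start from any history after which site $a$ is $h$-occupied. With probability at least $1-\delta_\ell$, site $b$ is $(h+h_\ell)$-occupied after $h_\ell M$ further iterations.*

*Proof.* We use induction on $\ell$, and may assume that $g=b-a\ge1$. If $\ell=0$, then $g=1$. By Lemma 4, each of the $M$ iterations succeeds with conditional probability at least $\mu\ge p$. All of them fail with probability at most $\delta_0$.

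For $\ell\ge1$, let $z=\lceil g/B\rceil$ and define the blocks

$$A=\{a,\dots,a+z-1\},\qquad A'=\{b-z+1,\dots,b\}.$$

Since $z-1<g/B\le g/2$, every site of $A$ precedes every site of $A'$. Each block has diameter at most $\min(B^{\ell-1},n_0)$. Divide the iterations into three phases.

1. Run $h_{\ell-1}M$ iterations. By induction and a union bound, all sites of $A$ become $(h+h_{\ell-1})$-occupied, except with probability $z\delta_{\ell-1}$.

2. Run $M$ iterations. Sum the disjoint events of Lemma 4 over $A\times A'$. Since $1\le g\le1/S$, each iteration produces one of them with conditional probability at least
$$z^2\mu g^{-(\alpha+\nu)}\ge\mu B^{-2}g^{2-\alpha-\nu}\ge p .$$
So some site of $A'$ becomes $(h+h_{\ell-1}+1)$-occupied, except with probability $\delta_0$.

3. Condition on the history so far and fix such a site. Run $h_{\ell-1}M$ iterations. By induction, site $b$ becomes $(h+2h_{\ell-1}+1)$-occupied, except with probability $\delta_{\ell-1}$.

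We have $2h_{\ell-1}+1=h_\ell$. The total failure probability is at most $(z+2)\delta_{\ell-1}\le\delta_\ell$, because $z+2\le n_0+2\le1/S$. ∎

To finish, split the route from site $0$ to site $n$ into $m$ legs of length at most $n_0$. Since $B^J\ge1/S\ge n_0$ and $mh_J\le H$, Lemma 5 applies with $\ell=J$ to each leg in turn. After any history, site $n$ thus becomes $H$-occupied within

$$HM\le S^{-\gamma}B^C$$

iterations, with probability at least $1-m\delta_J\ge1/2$. Theorem 3 follows from (3). ∎

### E. Proof of Theorem 4

An oblivious planner must build accurate paths in all directions at once. We show that each iteration serves only a small fraction of the goals.

Let $a=(L_0-1)/2$. A vertex $(x,c)$ has $\|x\|\le c$, so $\|x-ce\|^2\le2c\,\sigma(x,c)$. If $c\ge a$ and $\sigma(x,c)\le\varepsilon$, then $e$ is within $\sqrt{2\varepsilon/a}$ of $x/c$.

Denote the vertex, duration and control of iteration $i$ by $v_i,t_i,u_i$. The run of the planner is independent of $(e,L)$. Therefore the event $E_i=\{c(v_i)\ge a,\ \sigma(v_i)\le\varepsilon\}$ satisfies

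$$\Pr[E_i]\le C\varepsilon^{(d-1)/2}. \tag{4}$$

*Arbitrary durations.* A successful path has duration at least $L_0$ and total slack at most $\varepsilon$. Its first vertex of cost at least $a$ has cost at most $a+1$. The edges after this vertex have total duration at least $L_0-a-1=a$, so one of them has $1-e\cdot u\le\varepsilon/a$.

Hence $N_\varepsilon\le k$ implies that, for some $i\le k$, both $E_i$ and $1-e\cdot u_i\le\varepsilon/a$ hold. The control $u_i$ is independent of $(v_i,e)$. By (4), Lemma 2(a) and a union bound,

$$\Pr[N_\varepsilon\le k]\le Ck\,\varepsilon^{(d-1)/2}\varepsilon^{(d+1)/2}=Ck\varepsilon^d .$$

*Uniform durations.* Consider instead the iteration $i$ that creates the last edge of a successful path. Then $c(v_i)\ge L_0-1\ge a$, so $E_i$ holds. In addition,

$$t_i(1-e\cdot u_i)\le\varepsilon\qquad\text{and}\qquad c(v_i)+t_i-\varepsilon\le L\le c(v_i)+t_i .$$

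Given $(v_i,e)$, the first condition has probability at most $C\varepsilon$, by Lemma 2(a). Given $(v_i,e,t_i,u_i)$, the second has probability at most $\varepsilon$. Thus $\Pr[N_\varepsilon\le k]\le Ck\varepsilon^{(d+3)/2}$. Together with the previous bound, this gives the exponent $\max(d,5/2)$.

For the last assertion, take $\varepsilon=2^{-j}$ and $k=\lfloor2^{\gamma j}/j^2\rfloor$. The resulting probabilities are summable in $j$. The claim follows from the Borel–Cantelli lemma, the monotonicity of $N_\varepsilon$ in $\varepsilon$, and Fubini's theorem. ∎

## IV. Practical aspects

**Other systems.** With probability at least $1/4$, an iteration of either algorithm in Definition 2 is an ordinary iteration with $w=1$. The covering argument of [8], [10] bounds the probability of progress regardless of the other vertices in the tree. So, as for the hybrid planner of [8], its exponential guarantee carries over, with the probability of progress reduced by a factor of at most four.

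**Pruning and cost sampling.** Lemma 1 needs only that the samples have bounded density and that children of the root with cost below $c^*$ are kept. The lower bounds of Theorems 1 and 2 therefore persist if vertices costlier than the best solution are pruned, or if $c_{\max}$ is lowered to the cost of that solution.

**Balancing the metric.** The recommendation in [8] is to choose weights that put state and cost on comparable scales. Theorem 1 applies to every fixed choice of this kind. The iterations responsible for the speed-up in Theorem 3 are far from balanced: they have $w_c/w_x$ of order $1/\varepsilon$.

**Iterations and running time.** Our bounds count iterations, and do not include the cost of nearest-neighbor queries under changing weights. They are asymptotic, and the subpolynomial factor in Theorem 3 may be significant at moderate accuracy. We have not evaluated the method experimentally.

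## V. Discussion

On the ball problem, the rate in the theorem of Kleinbort et al. can be improved to order $\varepsilon^{d+2}$ and no further while the weights stay bounded. Random weights improve the exponent to the best value available to an oblivious planner with uniform durations. In dimension $d\ge3$, no oblivious change to the sampling of states or durations improves it again. In the plane, multiscale durations lower it from $5/2$ to the optimal value $2$.

Three questions remain. Theorem 1 allows arbitrary obstacles and nonlinear dynamics, whereas our upper bounds need straight, unobstructed routes. Does the speed-up persist when the optimal trajectory curves or turns at a corner? Theorem 4 does not cover rules that use the goal. Can such a rule do better by changing only the weights? Finally, we do not know the optimal exponent for weight rules on the box problem.
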